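# The Computational Complexity of Cross-Validation for Multivariate Conditional Distributions

Claude

*Autonomous unpublished manuscript*

We study the cost of least-squares cross-validation for kernel estimators of a conditional distribution, with Gaussian kernels for continuous variables and Aitchison–Aitken kernels for categorical ones. Data and smoothing parameters have polynomial size, and the required accuracy is any fixed power of $1/n$. In fixed dimension, the global minimum of the criterion can be found in time $n(\log n)^{O(1)}$. This holds for every data set when the continuous conditioning variables share a bandwidth. With separate bandwidths it holds over those values that leave no observation isolated. Evaluating the criterion takes time $n^{1+o(1)}$, $n^{2+o(1)}$ or $n^{\omega+o(1)}$ according as both, one or neither of the two variable sets has dimension $o(\log n)$, where $\omega$ is the matrix multiplication exponent and all dimensions are $n^{o(1)}$. Lowering the last two exponents would respectively refute the Orthogonal Vectors conjecture and improve Williams' Max-Cut algorithm. Under that conjecture we also determine the worst-case cost of selection by any method from i.i.d. data. In dimension a large multiple of $\log n$, with bounded densities and kernels and a bounded number of candidates, an oracle inequality with remainder of order $n^{-\alpha}$, $0<\alpha\le1$, has time exponent $1+\alpha$.

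*Key Words:* Conditional density; Cross-validation; Mixed data; Computational complexity.

*JEL Classification Numbers:* C14, C61, C63.

## 1. INTRODUCTION

This paper asks how much computation is needed to choose the smoothing parameters of a kernel estimator of a conditional distribution. Hall, Racine, and Li (2004) and Fan and Yim (2004) choose them by least-squares cross-validation. Racine, Li, and Zhu (2004) allow both the conditioned and the conditioning variables to be multivariate, and give rates of convergence for the selected parameters. This theory describes the *global* minimizer of a nonconvex function whose direct evaluation takes order $n^3$ operations. The local search routines used in practice need not find that minimizer.

We show that, in fixed dimension and with Gaussian kernels for the continuous variables, the whole minimization can be done to polynomial accuracy in nearly linear time. Separate bandwidths require a restriction on isolated observations, and we show that removing it would contradict a standard complexity hypothesis. We then locate the dimension at which fast evaluation stops being possible, which is of order $\log n$. Above it a univariate conditioned variable costs quadratic time, while a multivariate one makes the criterion rich enough to encode Max-Cut. Finally we allow any selection rule, and determine how its worst-case accuracy on i.i.d. data trades against its running time. All the lower bounds are reductions, so they are conditional on the hardness of the problems named.

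Among related work, Holmes, Gray, and Isbell (2007) adopted likelihood cross-validation for conditional densities because it is cheaper, and accelerated its evaluation by tree methods. Our algorithm builds on the fast Gauss transform of Greengard and Strain (1991) and Yang et al. (2003). That transform controls absolute error, which is not enough when denominators can be exponentially small. Indeed, general normalized Gaussian sums are conditionally hard in dimension far below $\log n$ (Gupta et al. (2025)). We use the leave-one-out structure, through a packing argument in the spirit of Stone (1977) and Vaidya (1989). We know of no earlier nearly linear algorithm with a global guarantee for this criterion.

Quadratic lower bounds for kernel computations appear in Backurs, Indyk, and Schmidt (2017) and Alman and Song (2023). Alman and Guan (2024) recover counts from Gaussian sums by interpolation, as we do. Triple sums similar to ours, with their algorithms and lower bounds, have been studied for higher-order attention by Kozachinskiy et al. (2025) and Chakrabarti, Pitassi, and Alman (2026). The three-way splitting of Max-Cut is due to Williams (2005).

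Section 2 treats global minimization, and Section 3 treats growing dimension and general selection rules. The theorems are proved in Appendix A, using lemmas collected in Appendix B.

## 2. MINIMIZATION OF THE CROSS-VALIDATION FUNCTION

We observe $(X_i,Y_i)$, $i=1,\dots,n$, where $X_i$ has $p$ components and $Y_i$ has $q$. Put $d=p+q$. For now each component is continuous or binary. A continuous component has kernel $h^{-1}\phi((u-v)/h)$, with $\phi$ the standard normal density. A binary component has kernel $1-\lambda$ if $u=v$ and $\lambda$ otherwise. Let $K^X$ and $K^Y$ be the product kernels, and let $\theta$ collect the smoothing parameters. The conditional density $g(y|x)$ is estimated by

$$\hat g_\theta(y|x)=\frac{\sum_iK^X(x,X_i)K^Y(y,Y_i)}{\sum_iK^X(x,X_i)}. \tag{1}$$

Integrals over $y$ include sums over its discrete components. Define $K_{ij}=K^Y(Y_i,Y_j)$ and $K^{(2)}_{ij}=\int K^Y(y,Y_i)K^Y(y,Y_j)\,dy$. The leave-one-out weights are $W_{ll}=0$ and

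$$W_{li}=\frac{K^X(X_l,X_i)}{\sum_{j\ne l}K^X(X_l,X_j)},\qquad i\neq l.$$

The criterion of Racine, Li, and Zhu (2004, equation (18)) is

$$CV(\theta)=\frac1n\sum_l\Big\{\sum_{i,j}W_{li}W_{lj}K^{(2)}_{ij}-2\sum_iW_{li}K_{li}\Big\}. \tag{2}$$

The components are divided into $k$ groups, each entirely continuous or entirely binary, and each group has one smoothing parameter. Thus $k=2$ covers a scalar $h$ and a scalar $\lambda$, while $k=d$ gives every variable its own parameter. We fix a constant $a\ge2$, which may be as large as we please, and make the following assumption.

**(A1)** The data lie in $[-n^a,n^a]$. The search set $\Theta$ is a product of $k$ closed intervals, contained in $[n^{-a},n^a]$ for each $h$ and in $[n^{-a},1/2]$ for each $\lambda$. On $\Theta$ we have $K^Y\le n^a$.

(A1) involves no probability model. In fixed dimension its last requirement follows from the others after enlarging $a$. Time is measured on a random access machine with words of $O(\log n)$ bits.

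Call $\theta$ *regular* if

$$\max_l\ \min_{i\ne l}\ \sum_s\frac{(X_{ls}-X_{is})^2}{h_s^2}\le(\log n)^a, \tag{3}$$

where $s$ runs over the continuous components of $X$. If these components all belong to one group, put $\Theta_0=\Theta$. Otherwise let $\Theta_0$ be the set of regular points of $\Theta$.

**THEOREM 1.** *Assume (A1), $d=o(\log n)$ and $k=o(\log n/\log\log n)$. A deterministic algorithm running in time $n^{1+o(1)}$ finds $\hat\theta\in\Theta$ such that*

$$CV(\hat\theta)\le\inf_{\theta\in\Theta_0}CV(\theta)+n^{-a}.$$

*For fixed $d$ its running time is $n(\log n)^{O(1)}$.*

Regularity holds in the usual asymptotic setting. Suppose the data are i.i.d., $p$ is fixed, and the continuous part of $X$ is supported on the unit cube with a density bounded below. Suppose also that $n\prod_s\min(h_s,1)\ge n^\delta$ on $\Theta$ for some $\delta>0$. By a union bound, with probability tending to one every dyadic box of volume at least $2^{-p}n^{\delta-1}$ contains two observations. On that event $\Theta_0=\Theta$.

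The next result explains why some restriction is needed. The $r$-SUM problem asks, given $r$ sets of $N$ integers and a target, whether one can pick an element of each set so that the sum equals the target.

**THEOREM 2.** *For fixed integers $r\ge2$ and $c\ge1$ there is an $a$ with the following property. Let $Y$ be binary, and let $X$ have $r+1$ continuous components with separate bandwidths. Suppose that under (A1) one can minimize $CV$ over all of $\Theta$, to within $n^{-a}$, in time $O(n^\gamma)$, where $\gamma\geq1$. Then $r$-SUM for integers in $[0,N^c]$ can be solved in time $N^{\gamma+o(1)}$.*

Replacing $\Theta_0$ by $\Theta$ in Theorem 1 for every fixed $p$ would therefore contradict the exponential time hypothesis (Pătraşcu and Williams (2010)).

**Variables with Several Categories**

For a variable with a fixed number $c$ of categories, the kernel of Aitchison and Aitken (1976) equals $1-\lambda$ for agreement and $\lambda/(c-1)$ for disagreement, with $\lambda\le(c-1)/c$. Place the categories at the vertices of a regular simplex. The kernel and its convolution are then multiples of Gaussian kernels. Our algorithms apply with $t=\log\{(c-1)(1-\lambda)/\lambda\}$ in Lemma 3, provided variables that share a $\lambda$ have the same $c$.

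## 3. GROWING DIMENSION

Let $\omega\in[2,2.38)$ be the exponent of matrix multiplication. Some lower bounds use the Orthogonal Vectors conjecture, which follows from the randomized strong exponential time hypothesis (Williams (2005)).

**(A2)** For every $\epsilon>0$ there is a $c$ such that no randomized algorithm decides in time $O(N^{2-\epsilon})$ whether two sets $U,V$ of $N$ vectors in $\{0,1\}^{\lceil c\log N\rceil}$ contain $u\in U$ and $v\in V$ with $\langle u,v\rangle=0$.

By *evaluation* we mean computing $CV(\theta)$ to within $n^{-a}$ at a given $\theta\in\Theta$, under (A1).

**THEOREM 3.** *Let $d=n^{o(1)}$. Evaluation is possible in time*

*(i) $n^{1+o(1)}$ if $p$ and $q$ are both $o(\log n)$;*

*(ii) $n^{2+o(1)}$ if at least one of them is $o(\log n)$;*

*(iii) $n^{\omega+o(1)}$ in all cases.*

*Conversely:*

*(iv) Under (A2), for every $\epsilon>0$ there is an $a$ for which evaluation in randomized time $O(n^{2-\epsilon})$ is impossible. This holds both for $p\le a\log n$, $q=1$ and for $p=1$, $q\le a\log n$.*

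*(v) There is an $a$ such that evaluation in time $O(n^\gamma)$, $\gamma\ge1$, for $p,q\le a\log n$ gives a randomized algorithm for Max-Cut on $N$ vertices with running time $2^{\gamma N/3}N^{O(1)}$.*

Williams (2005) solves Max-Cut in time $2^{(\omega/3+o(1))N}$, so lowering the exponent in (iii) would improve his bound. If his bound is optimal and $\omega>2$, a multivariate conditioned variable is strictly harder than a univariate one.

**Selection by Any Method**

One might hope to select good parameters without evaluating (2). Suppose that $2n$ i.i.d. observations are available and that $\hat g_\theta$ is built from the first $n$. Its weighted integrated squared error is

$$L(\theta)=\iint[\hat g_\theta(y|x)-g(y|x)]^2\,dy\,P_X(dx).$$

Let $\mathcal T$ be a finite nonrandom list of parameter values.

**THEOREM 4.** *(i) Suppose $g\le B$ and $K^Y\le B$ on $\mathcal T$, where $B\ge1$. Let $1\le m\le n$ and $\epsilon,\delta\in(0,1)$. In any dimension, a randomized rule using $O(|\mathcal T|mn(d+\log n))$ arithmetic operations and univariate kernel evaluations satisfies, with probability at least $1-\delta$,*

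$$L(\hat\theta)\le(1+\epsilon)\min_{\mathcal T}L+\frac{CB\log(4|\mathcal T|/\delta)}{\epsilon m}, \tag{4}$$

*where $C$ is an absolute constant.*

*(ii) Suppose in addition that (A1) holds, $\mathcal T\subset\Theta$, $|\mathcal T|\le n^a$ and $d=o(\log n)$. Then (4) with $m=n$ is attained by a rule whose running time is $|\mathcal T|n^{1+o(1)}$ with probability at least $1-1/n$.*

*(iii) Assume (A2), and fix $\alpha\in(0,1]$, $\epsilon>0$ and $C_0\ge1$. There are a constant $a$ and two-element lists $\mathcal T=\mathcal T_n$ such that no randomized rule running in time $O(n^{1+\alpha-\epsilon})$ attains*

$$L(\hat h,\hat\lambda)\le C_0\Big(\min_{\mathcal T}L+n^{-\alpha}\Big) \tag{5}$$

*with probability at least $3/4$ for every law of a binary $Y$ and $p\le a\log n$ real covariates bounded by $n^2$. The covariates share one bandwidth, and the rule may return any $\hat h>0$ and $\hat\lambda\in[0,1/2]$.*

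Part (i) combines the familiar hold-out argument (Györfi et al. (2002), Chapter 7) with a Monte Carlo estimate of the double sum. Part (iii) shows that in high dimension no rule has a better worst-case time exponent. In particular, a remainder of order $1/n$ costs almost linear time when $d=o(\log n)$, and essentially quadratic time when $p$ is a large multiple of $\log n$.

## 4. CONCLUSION

In low dimension, the globally cross-validated parameters described by the asymptotic theory can be computed in almost linear time. Subject to the stated hardness assumptions, this stops at dimension of order $\log n$, both for cross-validation and for any other rule with a distribution-free oracle guarantee.

The powers of $\log n$ in Theorem 1 are large, and we make no claim about practical running times. We have not treated compactly supported kernels. Nor have we determined the best exponent for selection when $p$ is small and $q$ is large.

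## APPENDIX A

Throughout, $n$ is large. The symbol $\Gamma$ denotes a factor, not always the same, that is $n^{o(1)}$ when the dimensions involved are $o(\log n)$ and is $(\log n)^{O(1)}$ when they are fixed.

Under (A1) the logarithms of the kernel values are $n^{O(1)}$-Lipschitz in the parameters and the continuous data. Hence so is $CV$, and inputs may be rounded to $O(\log n)$ bits. When a row of $W$ is computed directly, we first subtract its smallest exponent. Arithmetic with $(\log n)^{O(1)}$ bits then suffices everywhere, and we do not mention rounding again.

**Proof of Theorem 1.**

Use the coordinates $t=\log h$ and $t=\log\{(1-\lambda)/\lambda\}$, omitting any whose interval is a single point. Put $b=(\log n)^{a+1}$, $\eta=1/(100b)$ and $D=\lceil4b\rceil$. Divide $\Theta$ into $(\log n)^{O(k)}$ boxes with sides at most $\eta/2$. On each box do the following.

1. Evaluate $CV$ to within $n^{-a-2}$ on the product grid of $D+1$ Chebyshev nodes per axis, and form the interpolating polynomial $Q$.
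2. Find a point that minimizes $Q$ on the box to within $n^{-a-1}$.
3. Evaluate $CV$ at this point to within $n^{-a-2}$.

Return the point with the smallest value in step 3.

Each evaluation costs $n\Gamma$, by the proof of Theorem 3(i) below. For step 2 we use Renegar (1992): solvability of $s$ polynomial inequalities of degree at most $D'$ in $k$ real variables, with $\tau$-bit integer coefficients, can be decided in $\tau^{O(1)}(sD')^{O(k)}$ bit operations. We bisect first on the value of $Q$ and then on the coordinates. This locates the required point to any precision $n^{-O(1)}$ in time $(\log n)^{O(k)}$. The total time is therefore $n\Gamma(\log n)^{O(k)}$.

For correctness, fix $t^*\in\Theta_0$ and let $t$ lie in the same box. By Lemma 3, the function $\zeta\mapsto CV(t^*+\zeta(t-t^*))$ is holomorphic and bounded by $e^b$ on $|\zeta|\le2$. Cauchy's estimate shows that the Taylor polynomial of $CV$ at $t^*$, of total degree $D$, has error at most $e^b2^{-D}\le e^{-b}$ on the box.

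The interpolation operator reproduces this polynomial, and its supremum norm is at most $(D+1)^k\le n$. Hence $|Q-CV|=O(n^{-a-1})$ on this box. Its candidate has criterion at most $CV(t^*)+O(n^{-a-1})$. Step 3 is accurate on every box, regular or not, so the returned point satisfies the same bound. ∎

**Proof of Theorem 2.**

We encode a sum as a concurrence of hyperplanes, in the manner of Gajentaan and Overmars (1995). Let the sets be $A_1,\dots,A_r\subset[0,H]$, where $H=N^c$, and let the target be $T\in[0,rH]$. Write $\beta_s=1/(2h_s^2)$ for $s=0,\dots,r$. Fix $h_0=1/(HN)$ and $\lambda=n^{-a}$, and let $h_s\in[h_0/2,h_0]$ for $s\ge1$. Consider the $rN+1$ linear forms

$$\beta_s-(1+x/H)\beta_0\quad(x\in A_s,\ 1\le s\le r),\qquad \sum_{s=1}^r\beta_s-(r+T/H)\beta_0 .$$

For each form $\ell(\beta)=\sum_sc_s\beta_s$ we have $|c_s|\le2r$. Put $u_s=(3r+c_s)^{1/2}$ and $v_s=(3r)^{1/2}$. Build a cluster consisting of a center $o$, two observations at $o+u$ with $Y=0$, and two at $o-v$ with $Y=1$. Use two such clusters per form, one with each value of $Y$ at the center. Space all the centers $N$ apart along one axis.

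Up to exponentially small errors, each duplicated observation puts all its weight on its twin. A center puts weight $\sigma=1/(1+e^{-\ell(\beta)})$ on $Y=1$. The two centers of a form thus contribute $-4\sigma(1-\sigma)+O(\lambda)$ to $nCV$. Uniformly on $\Theta$,

$$nCV=-8(rN+1)-\sum_\ell\operatorname{sech}^2(\ell(\beta)/2)+o(1). \tag{A.1}$$

Call a form small if $|\ell(\beta)|<\beta_0/(3rH)$. The other forms contribute $o(1)$ in total. At most one form from each $A_s$ is small. If $r+1$ forms are small, the corresponding integers satisfy $|\sum_sx_s-T|<1$, so they solve the instance. Conversely, a solution makes $r+1$ forms vanish at a point of $\Theta$.

The maximum of the sum in (A.1) is therefore at least $r+1$ if there is a solution, and at most $r+o(1)$ if there is none. Computing this sum at the returned point decides the instance, and $n=10(rN+1)$. ∎

**Proof of Theorem 3.**

*Parts (i)–(iii).* Multiply a continuous component by $1/(\sqrt2h)$ and a binary one by $[\log\{(1-\lambda)/\lambda\}]^{1/2}$. Then $K^X$ and $K$ are multiples of kernels of the form $e^{-\|x-x'\|^2}$. The same is true of $K^{(2)}$ after another rescaling. The entries of $K$ and $K^{(2)}$ are at most $n^a$.

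Let $p=o(\log n)$. Replace each row $W_l$ by the vector

$$\tilde W_l=\sum_\alpha u_{l\alpha}v_{G\alpha}-c_le_l$$

of Lemma 2, with $A=2a+1$. This changes $CV$ by $O(n^{-a-1})$. For each block $G$, compute the restrictions of $Kv_{G\alpha}$ and $K^{(2)}v_{G\alpha}$ to $S_G$, and then all the products $v_{G\alpha}'K^{(2)}v_{G\alpha'}$. Each summand $\tilde W_l'K^{(2)}\tilde W_l-2(K\tilde W_l)_l$ can now be assembled in time $\Gamma$.

If $q=o(\log n)$, Lemma 1 performs the block computations to any accuracy $n^{-O(1)}$ in time $|S_G|\Gamma$. The coefficients have size $n^{O(1)}$ and $\sum_G|S_G|\le n\Gamma$, so (i) follows. For larger $q$, direct multiplication costs $q\Gamma\sum_G|S_G|^2=n^{2+o(1)}$.

If only $q$ is $o(\log n)$, compute $W$ directly and apply Lemma 1 to each row. This completes (ii). For (iii), compute all the matrices and the product $WK^{(2)}$.

*Extrapolation.* For the lower bounds all bandwidths satisfy $h^2=1/2$. Suppose a polynomial of degree at most $D$ is known to within $\delta$ at $D+1$ equally spaced points spanning $[-1/6,1/6]$. Lagrange's formula then gives its value at any complex $z$ with $|z|\le1$ to within

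$$\delta\sum_{j=0}^D\frac{(7/6)^D(3D)^D}{j!(D-j)!}\le20^D\delta. \tag{A.2}$$

*Part (iv).* Take an instance $U,V$ of (A2), of dimension $r$.

For $q=1$, apply Lemma 4 with queries $(u,1)$ for $u\in U$, keys $(-nv,0)$ for $v\in V$, and one extra key $(0,-n/2)$. Give the keys from $V$ the response 1 and all other observations the response 0, and take $\lambda=n^{-a}$. A query contributes $1+o(1/n)$ to $nCV$ if it has an orthogonal partner, and $-1+o(1/n)$ otherwise. Up to $o(1)$, the keys contribute an explicit function of $n$. One evaluation therefore decides the instance.

For $p=1$, make all $X_i$ equal. The sum in Lemma 5 is then

$$\frac{n-2}{(n-1)^2}\sum_{i\in I,\,j\in J}e^{\langle c_i,c_j\rangle}. \tag{A.3}$$

For $|z|\le1/6$, take the vectors $\log(1-z)\,u$ on $I$ and the vectors $v$ on $J$. We obtain $F(z)=\sum_{u,v}(1-z)^{\langle u,v\rangle}$ to any accuracy $n^{-O(1)}$. This polynomial has degree at most $r=O(\log n)$. By (A.2) we recover the integer $F(1)$, which counts the orthogonal pairs.

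*Part (v).* After adding at most two isolated vertices, split the graph into three parts of size $\nu$. Write a cut as $\sigma=(\sigma^1,\sigma^2,\sigma^3)$, with $\sigma^f\in\{0,1\}^\nu$. Reading superscripts modulo 3, its size is

$$\operatorname{cut}(\sigma)=\sum_{f=1}^3\sum_{s=1}^\nu w_{fs}(\sigma^f_s,\sigma^{f+1}).$$

Here $w_{fs}$ counts the cut edges from vertex $s$ of part $f$ to part $f+1$, and $w_{f1}$ also counts the cut edges inside part $f+1$. For real $\xi$ define

$$F(z_1,z_2)=\sum_\sigma\prod_{f,s}\big[1+z_1(\cos\xi w_{fs}-1)+z_2\sin\xi w_{fs}\big].$$

Then $F(1,\mathrm i)=\sum_\sigma e^{\mathrm i\xi\operatorname{cut}(\sigma)}$. If the graph has $E$ edges, knowing this to within $1/3$ at $\xi=2\pi j/(E+1)$, $0\le j\le E$, gives the number of cuts of each size by Fourier inversion. By (A.2) in each variable, it suffices to compute $F$ to within $20^{-6\nu}/3$ at $(3\nu+1)^2$ points of $[-1/6,1/6]^2$.

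At such a point every bracket lies in $[1/2,3/2]$. For fixed $f$, the sum of the logarithms of the brackets is an inner product of two vectors in $[-1,1]^{2\nu}$. The first lists the indicators of $\sigma^f_s=0$ and $\sigma^f_s=1$. The second lists the corresponding logarithms and depends only on $\sigma^{f+1}$. Indexing $\sigma^1,\sigma^2,\sigma^3$ by $l,i,j$, we therefore have

$$F=\sum_{l,i,j}\exp\{\langle u_l,v_i\rangle+\langle\bar u_l,\bar v_j\rangle+\langle c_i,c_j\rangle\}$$

for explicit vectors in $[-1,1]^{2\nu}$.

Apply Lemma 4 with queries $(u_l,\bar u_l,1)$ and keys $(v_i,0,0)$, $(0,\bar v_j,0)$ and $(0,0,\Lambda)$. There are $n=3\cdot2^\nu+1$ observations, of which $n'=2^{\nu+1}+1$ are keys. The sum in Lemma 5 equals

$$e^{-2\Lambda}F\,\{1+O(ne^{2\nu-\Lambda})\}+\frac{n'-2}{(n'-1)^2}\sum_{i,j}e^{\langle c_i,c_j\rangle}+O(n^{1-A}e^{2\nu}).$$

The first term comes from the query rows and the second from the key rows. The second can be computed as in (A.3) and subtracted.

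Since $F=n^{O(1)}$, we obtain the required accuracy by taking $\Lambda$ to be a large constant multiple of $\log n$, then $A$ large, and then $a$ large. Altogether we have used $N^{O(1)}$ evaluations, each with $n=O(2^{N/3})$ and dimension $O(\log n)$. ∎

**Proof of Theorem 4.**

*Part (i).* Condition on the first $n$ observations. For a new observation $(X,Y)$ put

$$\Delta_\theta=\|\hat g_\theta(\cdot|X)\|_2^2-2\hat g_\theta(Y|X)-\|g(\cdot|X)\|_2^2+2g(Y|X).$$

Then $|\Delta_\theta|\le3B$. Given $X$, its mean is $e(X)=\|\hat g_\theta(\cdot|X)-g(\cdot|X)\|_2^2\le2B$, and its variance is at most $4Be(X)$. Thus $E\Delta_\theta=L(\theta)$ and $E\Delta_\theta^2\le6BL(\theta)$.

Let $u=\log(4|\mathcal T|/\delta)$. By Bernstein's inequality, with probability at least $1-\delta/2$ the averages over $m$ validation points satisfy

$$|\bar\Delta_\theta-L(\theta)|\le\epsilon L(\theta)/3+CBu/(\epsilon m)\quad\text{for all }\theta\in\mathcal T. \tag{A.4}$$

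Only the first two terms of $\Delta_\theta$ depend on $\theta$. At each validation point, compute the weights in (1) and $\hat g_\theta(Y|X)$ directly. Estimate $\|\hat g_\theta(\cdot|X)\|_2^2$ by averaging $K^{(2)}_{ij}$ over $m$ pairs, drawing all indices independently from those weights.

Given the data, the overall estimate is unbiased and averages $m^2$ independent terms in $[0,B]$. By Hoeffding's inequality, with probability at least $1-\delta/2$ its error is at most $B\sqrt u/m$ for every $\theta$. The minimizer of the estimated criterion satisfies (4), because $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$.

*Part (ii).* By (A.4) it suffices to compute the validation criterion with $m=n$ to within $n^{-a}$. Repeat the proof of Lemma 2 with validation points as rows and training points as columns. No diagonal is subtracted, and we apply Lemma 1 on $S_G\cup G$.

Only the count of rows of level $j\ge1$ in a cell changes. Each such row lies in one of the $2^p$ subcells of level $j-1$, and that subcell has no training point. Given the unordered pooled sample, a cell with $s$ points has no training point with probability at most $2^{-s}$. There are $O(|\mathcal T|n\log n)$ nonempty cells in all. With probability at least $1-1/n$, every cell without training points therefore has $O(\log n)$ points. The count $3^p$ becomes $O(2^p\log n)$, and the proof of Theorem 3(i) applies.

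*Part (iii).* Let $U,V\subset\{0,1\}^r$, where $r=O(\log n)$, $|U|\le n^\alpha/\log n$ and $|V|\le n/(\log n)^3$. We construct a law for which any output satisfying (5) reveals whether there is an orthogonal pair.

Put $\kappa=1/\log n$ and $\rho=100C_0n^{-\alpha}$. For $u\in U$ and $v\in V$ define vectors in $\mathbb R^{2r+3}$ by

$$b_v=(v,\mathbf 1-v,1,0,0),\qquad b_*=(\mathbf 0,\mathbf 1,0,1,0),\qquad b_\circ=(\mathbf 0,\mathbf 1,0,0,1),$$

$$w_u=(nu,\mathbf 0,-1,n,0),\qquad w_*=(\mathbf 0,\mathbf 0,n,-1/n,0).$$

A *key* of type $b$ has covariate $(nb,\mathbf 0)$. A *query* of type $w$ has covariate $(-w/(2n),n^2\zeta)$, where $\zeta$ is uniform on $\{-1,1\}^{r'}$ and $r'=\lceil128\log n\rceil$. The types and responses are distributed as follows.

| Type | Total probability | $Y$ |
|---|---|---|
| $b_\circ$ | $1/2$ | 0 |
| $b_v$, with $v$ uniform on $V$ | $\kappa$ | 1 |
| $b_*$ | $\kappa$ | 1 |
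| $w_*$ | $\rho$ | 1 |
| $w_u$, with $u$ uniform on $U$ | the remainder, at least $1/4$ | 0 |

With probability tending to one, the training sample contains every key, at least $n/3$ copies of $b_\circ$, and at most $2\kappa n$ keys of the types $b_v$. We work on this event.

The squared distance from a query $w$ to a key $b$ is $\langle w,b\rangle$ plus a term $n^4r'+O(n^2r)$ that does not depend on $b$. The inner products are:

| | $b_\circ$ | $b_v$ | $b_*$ |
|---|---|---|---|
| $w_u$ | $0$ | $n\langle u,v\rangle-1$ | $n$ |
| $w_*$ | $0$ | $n$ | $-1/n$ |

By (B.2), a new query of any type is at squared distance at least $1.5n^4r'$ from all training queries, except with probability $n^{-3}$. Distinct keys are at squared distance at least $2n^2$.

Write $\beta=1/(2h^2)$. Let $\mathcal T$ consist of $\beta=1$ and $\beta=n^2$, both with $\lambda=n^{-2}$. If a share $e$ of the weight at a new point falls on the wrong response, the loss there is $2\{\lambda+(1-2\lambda)e\}^2$. For every $\lambda\in[0,1/2]$ this is at least $2\min(e,1/2)^2$.

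Suppose there is no orthogonal pair. At $\beta=n^2$ the wrong share is at most $ne^{-n}$ outside the exceptional queries, so $\min_{\mathcal T}L=O(n^{-3})$. Now take any $\beta\le n$ and a nonexceptional query $w_*$. No training point has more than $\exp(1)$ times the weight of a copy of $b_\circ$, so the wrong share is at least $1/9$. Then $L\ge2\rho(1-n^{-3})/81>2C_0n^{-\alpha}$. Hence (5) forces $\hat\beta>n$.

Suppose there is an orthogonal pair. Let $\mu$ be the probability of a query $w_u$ that has a partner, so that $\mu\ge(\log n)/(4n^\alpha)$. At $\beta=1$ these queries have wrong share $O(\kappa)$. The keys and the other queries $w_u$ have exponentially small wrong share, again outside the exceptional set. Hence

$$\min_{\mathcal T}L=O(\rho+\kappa^2\mu+n^{-3})=o(\mu).$$

For any $\beta\ge n$, nonexceptional queries with a partner have wrong share at least $1/2$, so $L\ge\mu/3$. Hence (5) forces $\hat\beta<n$.

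Finally, take an instance of (A2) and put $n=\lceil N(\log N)^4\rceil$. Split its first set into $O(n^{1-\alpha})$ pieces of the permitted size. For each piece, simulate the sample and run the rule $O(\log n)$ times, taking the majority decision. This decides the instance in time $N^{2-\min(\epsilon,\alpha)+o(1)}$, which contradicts (A2) when $a$ is large enough. ∎

## APPENDIX B

In these lemmas $A\ge1$ is an arbitrary constant. The first is a version of the fast Gauss transform.

**LEMMA 1.** *Let $y_i$, $i\in S$, be at most $2n$ points of $\mathbb R^s$ with coordinates of size $n^{O(1)}$, where $s=o(\log n)$. Let $|v_i|\le1$. All the sums $\sum_{j\in S}v_je^{-\|y_i-y_j\|^2}$ can be computed to within $n^{-A}$ in time $|S|\Gamma$.*

*Proof:* Put $R^2=(A+2)\log n$ and $D=\lceil21R^2\rceil$. For a multi-index $\alpha$ let

$$\varphi_\alpha(x)=e^{-\|x\|^2}x^\alpha(2^{|\alpha|}/\alpha!)^{1/2}.$$

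Then $e^{-\|x-x'\|^2}=\sum_\alpha\varphi_\alpha(x)\varphi_\alpha(x')$ and $\sum_\alpha\varphi_\alpha^2=1$. Moreover, $\sum_{|\alpha|>D}\varphi_\alpha(x)^2$ is the probability that a Poisson variable with mean $2\|x\|^2$ exceeds $D$. For $\|x\|\le R/2$ this is at most $e^{R^2-D}$. By the Cauchy–Schwarz inequality, for such $x$ and every $x'$,

$$\Big|e^{-\|x-x'\|^2}-\sum_{|\alpha|\le D}\varphi_\alpha(x)\varphi_\alpha(x')\Big|\le e^{-10R^2}. \tag{B.1}$$

The number of terms is $\binom{D+s}s\le\{e(D+s)/s\}^s=\Gamma$.

The *grid of scale $R$* consists of cubes of side $R/\sqrt s$, each of diameter $R$. Call two cells *close* if their centers are within $5R$. Points in cells that are not close are more than $4R$ apart. The unit ball has volume at most $(2\pi e/s)^{s/2}$, so each cell is close to at most $23^s$ cells. These can be enumerated, and looked up in a sorted list of nonempty cells, in time $\Gamma$.

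For each nonempty cell, with center $o$, sum $v_j\varphi_\alpha(y_j-o)$ over the points in close cells. Then apply (B.1) at each point of the cell. Every point is used at most $23^s$ times, and the error is at most $2ne^{-10R^2}$. ∎

**LEMMA 2.** *Assume (A1) and $p=o(\log n)$. In time $n\Gamma$ one can partition the rows of $W$ into blocks $G$ and find sets $S_G\supset G$ with $\sum_G|S_G|\le n\Gamma$. One can also find at most $\Gamma$ vectors $v_{G\alpha}$ per block, supported on $S_G$ with entries in $[-1,1]$, and coefficients of size $n^{O(1)}$, such that*

$$\Big\|W_l-\Big(\sum_\alpha u_{l\alpha}v_{G\alpha}-c_le_l\Big)\Big\|_1\le n^{-A}\qquad(l\in G).$$

*Here $e_l$ is the $l$th unit vector.*

*Proof:* Rescale so that $W_{li}=e^{-\|x_l-x_i\|^2}/m_l$ for $i\ne l$, where $m_l$ is the sum of the numerators. Take $R$ as in Lemma 1, and use nested grids of scales $R_j=2^jR$, $j\ge0$.

The *level* of $l$ is the least $j$ for which another observation lies in a cell whose center is within $2R_j$ of the center of the cell of $x_l$. There are $O(\log n)$ levels, and cell counts determine them all in time $n\Gamma$. If $l$ has level $j$, its nearest neighbor is within $3R_j$, so $m_l\ge e^{-9R_j^2}$. If also $j\ge1$, every other observation is farther than $R_j/2$ from $x_l$.

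The rows of level 0 in one cell form a block. Each row of higher level is a block by itself. Let $S_G$ contain the observations in cells close to the cell of $G$, in the grid of its level.

For $j\ge1$, the rows of level $j$ in one cell are $R_j/2$-separated and lie in a ball of radius $R_j/2$. There are at most $3^p$ of them. Each observation thus belongs to at most $69^p$ sets $S_G$ per level, which gives $\sum_G|S_G|\le n\Gamma$.

In row $l$, replace the numerators outside $S_G$ by zero. Each is at most $e^{-16R_j^2}\le e^{-R^2}m_l$. At a positive level, compute and normalize the remaining entries directly, and use the result as the single vector of the block.

At level 0, use (B.1) about the center $o$ of the cell, with $v_{G\alpha}=(\varphi_\alpha(x_i-o))_{i\in S_G}$, and subtract $e_l$ to remove the diagonal. Each numerator then has error at most $e^{-10R^2}\le e^{-R^2}m_l$. The row sums are obtained from the sums of the $v_{G\alpha}$, and their reciprocals are at most $2e^{9R^2}=n^{O(1)}$.

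In both cases the unnormalized row has $\ell_1$ error at most $ne^{-R^2}m_l$. After normalization the error is at most $4ne^{-R^2}\le n^{-A}$. ∎

**LEMMA 3.** *With the assumptions and notation of the proof of Theorem 1, let $t^*\in\Theta_0$. Then $z\mapsto CV(t^*+z)$ is holomorphic and bounded by $e^b$ on $\max_s|z_s|\le\eta$.*

*Proof:* Fix $l$. The weights are proportional to $e^{-E_i(t)}$, $i\ne l$, where

$$E_i(t)=\sum_{s\text{ continuous}}e^{-2t_s}D_{is}+\sum_{s\text{ binary}}t_s\mathbf 1(X_{ls}\ne X_{is})$$

and $D_{is}=(X_{ls}-X_{is})^2/2$. If the continuous components share a bandwidth, the first sum has the form $e^{-2t}D_i$. In that case replace $D_i$ by $D_i-\min_{j\ne l}D_j\ge0$, which leaves the weights unchanged. By this replacement or by (3), we have $\min_iE_i(t^*)\le b$.

Put $F_i=E_i(t^*)-\min_jE_j(t^*)$ and $\Delta_i=E_i(t^*+z)-E_i(t^*)$. Then

$$|\Delta_i|\le3\eta E_i(t^*)+p\eta\le3\eta F_i+4\eta b.$$

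If $F_i\le2b$, then $|\Delta_i|\le1/10$. Otherwise $|\Delta_i|\le F_i/2$, and so $e^{-F_i}|e^{-\Delta_i}-1|\le e^{-b}$. Since $\sum_ie^{-F_i}\ge1$ and $ne^{-b}\le1/4$,

$$\sum_ie^{-F_i}|e^{-\Delta_i}-1|\le\frac12\sum_ie^{-F_i}.$$

The denominator therefore does not vanish, and $\sum_i|W_{li}(t^*+z)|\le3$.

On this polydisc $\operatorname{Re}e^{-2t_s}\ge0$ and $|1+e^{\pm t_s}|\ge1$. Each univariate factor of $K$ and $K^{(2)}$ is thus holomorphic with modulus at most $n^a$. It follows that $|CV|\le15n^{aq}\le e^b$. ∎

**LEMMA 4.** *Let $n$ vectors in $[-n,n]^r$, with $r=O(\log n)$, be divided into queries $u_l$ and at least two keys $v_i$. In time $n(\log n)^{O(1)}$ one can sample covariates of dimension $r+O(\log n)$ and size $n^{O(1)}$ for which, with probability at least $1-n^{-2}$, the following holds when $h^2=1/2$. Up to $\ell_1$ error $n^{-A}$, the row of $W$ for query $l$ is supported on the keys and proportional to $e^{\langle u_l,v_i\rangle}$, and the row for a key is uniform on the other keys.*

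*Proof:* Let $r'=\lceil128\log n\rceil$ and let $\zeta$ be uniform on $\{-1,1\}^{r'}$. For any fixed sign vector $\zeta'$, Hoeffding's inequality gives

$$P(\|\zeta-\zeta'\|^2<1.5r')\le e^{-r'/32}\le n^{-4}. \tag{B.2}$$

Take independent copies $\zeta_l$ and put $M=n^{A+3}$. Set $X_l=(Mu_l,M^2\zeta_l)$ for queries and $X_i=(v_i/(2M),0)$ for keys. Squared distances between keys are $o(n^{-A})$. Between a query and a key,

$$\|X_l-X_i\|^2=\|X_l\|^2-\langle u_l,v_i\rangle+o(n^{-A})=(1+o(1))M^4r'.$$

By (B.2), with probability at least $1-n^{-2}$ all squared distances between queries are at least $1.5M^4r'$. Every row then gives the queries exponentially small weight, and the claim follows. ∎

**LEMMA 5.** *Let covariates of size $n^{O(1)}$ be given, with $h^2=1/2$. Let $I,J$ be disjoint index sets, and let $c_i\in[-1,1]^r$ for $i\in I\cup J$, where $r=O(\log n)$. For $a$ large enough, two evaluations with $q=r+3$ determine*

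$$T=\sum_l\sum_{i\in I,\,j\in J}W_{li}W_{lj}e^{\langle c_i,c_j\rangle}$$

*to within $n^{-A}$.*

*Proof:* For $0<\tau\le n$ set

$$Y_i=\big(c_i,\sqrt{r-\|c_i\|^2},0,0\big)\quad(i\in I),\qquad Y_j=\big(c_j,0,\sqrt{r-\|c_j\|^2},\tau\big)\quad(j\in J).$$

Give all other observations the response $(0,0,0,-n)$, and write $CV_\tau$ for the resulting criterion. For $i\in I$ and $j\in J$,

$$K^{(2)}_{ij}=(2\pi)^{-q/2}e^{-r-\tau^2/2}e^{\langle c_i,c_j\rangle},\qquad K_{ij}\le e^{-\tau^2}.$$

Every other kernel value either does not depend on $\tau$ or is at most $e^{-n^2/2}$. Hence

$$CV_\tau-CV_n=\frac2n(2\pi)^{-q/2}e^{-r-\tau^2/2}\,T+O(e^{-\tau^2}+e^{-n^2/2}).$$

Take $\tau^2$ to be a large constant multiple of $\log n$, then take $a$ large, and solve for $T$. ∎
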